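# How Many Groups of Sensors Does a Context-Aware CEO Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete CEO problem, the best error exponent per unit sum rate is attained by splitting the sensors into groups, with one encoder per group. Earlier work bounds the number of groups from above. We ask how much is lost when fewer are available. We assume finite alphabets and a strictly positive joint distribution, let the number of sensors grow before the sum rate, and count silent sensors as a group. First, we give a single-letter formula for the exponent with at most $k$ groups. Second, we find the least $k$ for which the loss factor is bounded over all models with source alphabet $\mathcal X$ and context alphabet $\mathcal S$. If $|\mathcal S|\ge2$, it is $\binom{|\mathcal X|}{2}|\mathcal S|+1$: this many groups lose nothing, and one fewer can lose an arbitrarily large factor. Without context, it is $\binom{|\mathcal X|-1}{2}+1$. Third, we bound the loss of identical encoders without context; its worst-case order is $|\mathcal X|$ for a uniform source. For a uniform bit seen through binary symmetric channels with crossover probability $\delta\in(0,1/2)$, identical encoders are optimal if and only if $(1-2\delta)^2\le1/2$.

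**Index Terms.** CEO problem, side information, identical encoders, error exponent.

## I. Introduction

A large sensor network is easiest to deploy when all of its sensors run the same encoder. Each additional encoder means that some sensors must be singled out and configured separately. It is therefore useful to know what such configuration buys, and whether the answer changes when the fusion center holds context information that the sensors lack.

We study this question in the CEO problem of Berger, Zhang and Viswanathan [1]. Sensors compress noisy observations of a source $X$ under a sum rate constraint, and performance is measured by the error exponent per unit rate. They showed that $\binom{|\mathcal X|}{2}+2$ groups of sensors attain the optimal exponent. Seo, Lim and Kim [2] gave the CEO a context $S$, characterized the exponent, and stated the bound $\binom{|\mathcal X|}{2}|\mathcal S|$. Both bounds parallel that of Tsitsiklis [3] for scalar quantizers. We know of no lower bound on the number of groups in the CEO problem, and of no result on the exponent with fewer groups.

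Several results suggest that one group should be nearly enough. Identical quantizers are asymptotically optimal for two hypotheses [3], [4], and identical test channels are optimal in the symmetric quadratic Gaussian CEO problem [5]. Optimality of identical encoders has also been attributed to the discrete CEO problem [6, Sec. III]. Chen and Berger [7] showed that identical encoders often cost nothing in a two-encoder problem. In the other direction, Murayama and Davis [8] analyzed a particular aggregation scheme and found a noise level below which a moderate number of sensors beats a very large one. Ye and Fan [9] found a cost of identical encoders in histogram aggregation.

For strictly positive models, with the number of sensors growing before the sum rate, our contributions are as follows.

- We characterize the exponent with at most $k$ distinct encoders (Theorem 1). The largest group earns a Hellinger divergence where the others earn a Chernoff divergence.
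- We determine, for all $|\mathcal X|$ and $|\mathcal S|$, how many groups are needed for a bounded loss (Theorem 2). With context, none of the groups in the bound of [2] can be spared, and one more is needed for the remaining sensors.
- Without context, we bound the loss of identical encoders in terms of the source distribution alone (Theorem 3). With context, no such bound exists.

Section II states the problem and the results. Sections III and IV prove Theorem 1, and Section V proves the results on the number of groups. Section VI solves the binary symmetric case, and Section VII concludes.

## II. Problem Statement and Main Result

### A. Problem Statement

All alphabets are finite, and $|\mathcal X|\ge2$. We call $\theta=(x,s)$ a *hypothesis*. The pairs $(X(t),S(t))$, $t\in[1:n]$, are i.i.d. with pmf $\pi_\theta$. Given these pairs, the observations $Y_\ell(t)$, $\ell\in[1:L]$, are independent, and $Y_\ell(t)$ has pmf $W_{(X(t),S(t))}$. A *model* is a pair $(\pi,W)$ in which the $W_\theta$ are distinct and
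$$p_*:=\min_{\theta,y}\pi_\theta W_\theta(y)>0 .$$

Each sensor applies a deterministic fixed-rate encoder to $Y_\ell^n$, and the rates sum to at most $R$. The CEO estimates $X^n$ from the messages and $S^n$. Let $P^{(n)}_{e,k}(L,R)$ be the least expected fraction of wrong symbols over codes that use at most $k$ distinct encoders. Silent sensors use a constant encoder, which counts as one of the $k$. With the order of limits used in [1], [2], define
$$\alpha_k=\lim_{R\to\infty}\lim_{L\to\infty}\lim_{n\to\infty}\frac{-\log P^{(n)}_{e,k}(L,R)}{R}.$$
Each limit may be read as an upper or a lower limit, since the proofs give the same value. The unrestricted exponent is $\alpha=\alpha_\infty$.

*Notation:* Logarithms are natural, and $\pi_{\min}=\min_\theta\pi_\theta$. The set $\mathcal P$ lists once each pair $i=(\theta,\theta')$ of distinct hypotheses with the same context, and
$$N=|\mathcal P|=\binom{|\mathcal X|}{2}|\mathcal S|.$$
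A *test channel* $Q$ maps $\mathcal Y$ to a finite alphabet. Its rows are $Q_y$, and $VQ$ is its output law under the input law $V$. We write
$$I(V,Q)=\sum_yV(y)D(Q_y\|VQ),\qquad I(Q)=\sum_\theta\pi_\theta I(W_\theta,Q)=I(U;Y|X,S).$$

### B. Main Result

**Definition 1.** For $\lambda\in[0,1]$, the Chernoff and Hellinger divergences are
$$d_\lambda(P,P')=-\log\sum_uP(u)^{1-\lambda}P'(u)^\lambda,\qquad h_\lambda=1-e^{-d_\lambda},$$
where the sum is over the common support. For $i=(\theta,\theta')$, their values at $(W_\theta Q,W_{\theta'}Q)$ are denoted by $d_{i,\lambda}(Q)$ and $h_{i,\lambda}(Q)$.

The divergence $d_\lambda$ is additive over products and satisfies data processing. Let $\mathrm{He}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and let $\mathrm{TV}$ be total variation distance. We use the standard inequalities
$$h_\lambda\le d_\lambda\le(1+d_\lambda)h_\lambda,\qquad \sum_u\min\{P(u),P'(u)\}\le e^{-d_\lambda},\tag{1}$$
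$$\max\{h_\lambda,\mathrm{TV}^2\}\le2h_{1/2}=\mathrm{He}^2\le D(P\|P'),\tag{2}$$
$$d_\lambda(P,P')\le(1-\lambda)D(P''\|P)+\lambda D(P''\|P')\quad\text{for every }P''.\tag{3}$$
Taking $P''=Q_y$ in (3) gives
$$d_{i,\lambda}(Q)\le I(Q)/p_*.\tag{4}$$

**Theorem 1.** *For every model and every finite $k\ge1$,*
$$\alpha_k=\sup\frac{\min_{i\in\mathcal P}\max_\lambda\left[w_0h_{i,\lambda}(Q^0)+\sum_{j=1}^{k-1}w_jd_{i,\lambda}(Q^j)\right]}{\sum_{j=0}^{k-1}w_jI(Q^j)},\tag{5}$$
*where the supremum is over weights $w_j\ge0$ and test channels $Q^j$ with a positive denominator. Moreover, $\alpha=\sup_k\alpha_k$.*

Since $h_\lambda\le d_\lambda$, the last assertion is the formula of [1], [2] without a cardinality bound:
$$\alpha=\sup\frac{\min_i\max_\lambda\sum_jw_jd_{i,\lambda}(Q^j)}{\sum_jw_jI(Q^j)}.\tag{6}$$
We call the denominator the *cost*.

**Theorem 2.** *Fix $|\mathcal X|$ and $|\mathcal S|$, and let*
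$$k^*=\begin{cases}\binom{|\mathcal X|}{2}|\mathcal S|+1,&|\mathcal S|\ge2,\\[2pt] \binom{|\mathcal X|-1}{2}+1,&|\mathcal S|=1.\end{cases}$$
*The ratio $\alpha/\alpha_k$ is bounded over all models if and only if $k\ge k^*$. More precisely:*

*(a) Every model has $\alpha_{N+1}=\alpha$.*

*(b) If $1\le k<k^*$, the ratio is unbounded even for a suitable fixed alphabet $\mathcal Y$. If $|\mathcal S|\ge2$, this holds with $(X,S)$ uniform.*

*(c) If $|\mathcal S|=1$, every model has $\alpha\le(232+2\log|\mathcal X|)\,\alpha_{k^*}$.*

**Theorem 3.** *Let $|\mathcal S|=1$.*

*(a) Every model has $\alpha\le452\,\alpha_1/\pi_{\min}$. For each $|\mathcal X|\ge4$, some model with a uniform source has $\alpha\ge|\mathcal X|\,\alpha_1/720$.*

*(b) If $|\mathcal X|=2$, every model has $\sqrt\alpha\le\sqrt{2\alpha_1}+1/\sqrt{\pi_{\min}}$. The constant $2$ cannot be reduced.*

*Proof:* Theorem 1 is proved in Sections III and IV, and Theorems 2 and 3(a) in Section V. Theorem 3(b) is proved in the Appendix, with sharpness shown in Section VI. ∎

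To interpret (5), note that one group must contain at least $L/k$ sensors. Each of them has vanishing rate and can report on only a vanishing fraction of the symbols. Since they cannot take turns, the number of reports on a symbol is roughly Poisson. If its mean is $w$, then averaging $e^{-d}$ per report gives the exponent $w(1-e^{-d})$ instead of $wd$.

We compare these results with earlier ones.

- In [2, Theorem 1], the expression (6) is stated with $N$ groups whose weights sum to one, under the constraint that the cost $c$ tends to zero. Some group then has weight at least $1/N$, and hence $I(Q^j)\le Nc$. By (1) and (4), that expression is at most $\alpha_N$. This can be smaller than $\alpha$ whenever $|\mathcal S|\ge2$, and also when $N=1$ (Section VI). That statement therefore needs $N+1$ groups; the reduction in [2, Sec. V] does not preserve the constraint on $c$.
- If only transmitting groups are counted, the number $N$ of [2] is correct, and Theorem 2(a) is their argument. Theorem 2(b) shows that, with context, $N-1$ transmitting groups can lose an unbounded factor.
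- Rare reports are a familiar device from capacity per unit cost [10]. Comparisons of Hellinger distance with conditional mutual information also underlie lower bounds in distributed estimation [11].

## III. Proof of Achievability

### A. Coding Rate

We use the Berger–Tung theorem [12] with side information, as proved in [2, Proposition 1]. Fix test channels with outputs $U_1,\dots,U_L$ and an estimator $\hat x(u^L,s)$. Suppose that
$$\sum_{\ell\in\mathcal L}R_\ell>I(U(\mathcal L);Y^L|U(\mathcal L^c),S)\quad\text{for all nonempty }\mathcal L\subset[1:L].\tag{7}$$
Then the expected error frequency of the random code is at most $\mathbb P[\hat x(U^L,S)\ne X]+o(1)$ as $n\to\infty$. In this ensemble the codes of the sensors are independent, and the law of each depends only on its test channel and rate.

**Proposition 1.** *If at most $k$ distinct test channels are used, the same error frequency is achievable with at most $k$ distinct encoders at any sum rate above $\log|\mathcal X|+\sum_\ell I(U_\ell;Y_\ell|X,S)$.*

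*Proof:* The rates $I(U_\ell;Y_\ell|U^{\ell-1},S)$ satisfy (7) with weak inequalities. Their sum is
$$I(U^L;Y^L|S)=I(U^L;X|S)+\sum_\ell I(U_\ell;Y_\ell|X,S).$$
Average these rates over permutations within the groups, and increase them slightly. The result satisfies (7) and is constant on each group.

For every group and every label $a\in\mathcal Y^{n_0}$, draw an independent code from that group's ensemble. A sensor takes its first $n_0$ observations as its label, sends the label, and encodes the remaining observations with the corresponding code. All sensors in a group then use the same function.

Two labels coincide with probability at most $L^2(\max_{\theta,y}W_\theta(y))^{n_0}$. Given distinct labels, the selected codes have the required joint law and are independent of the remaining symbols. Let $n_0\to\infty$ with $n_0/n\to0$, and fix a realization of the codes that is at least as good as the average. ∎

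### B. Detection Error Probability

By the union bound and (1), for any choice of the $\lambda_i$, the maximum a posteriori estimator satisfies
$$\mathbb P[\hat x(U^L,S)\ne X]\le\sum_{i\in\mathcal P}\exp\Big(-\sum_{\ell=1}^Ld_{i,\lambda_i}(p_{U_\ell|Y_\ell})\Big).\tag{8}$$

### C. Final Step of Achievability

Fix weights and test channels in (5), with numerator $E$ and cost $c$. Given $\tau>0$, assign $\lceil\tau w_j\rceil$ sensors to $Q^j$ for each $j\ge1$. The other $L_0$ sensors apply $Q^0$ and erase its output with probability $1-\epsilon$, where $\epsilon=\tau w_0/L_0\le1$ for large $L$.

Erasure multiplies both $I$ and $h_{i,\lambda}$ by $\epsilon$. These $L_0$ sensors thus have total cost $\tau w_0I(Q^0)$ and total Chernoff divergence at least $\tau w_0h_{i,\lambda}(Q^0)$. By Proposition 1 and (8), for all large $L$, the error frequency $Ne^{-\tau E}+o(1)$ is achievable at sum rate $\tau c+k\log|\mathcal Y|+\log|\mathcal X|+1$. Letting $\tau\to\infty$ gives $\alpha_k\ge E/c$.

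## IV. Proof of Converse

We use the genie argument of [1], [2], with an error bound that is uniform in the test channels.

### A. Coding Rate Analysis

Let group $j$ have $L_j$ sensors, with $L_0\ge L/k$. Let $\omega$ consist of a uniform time $t$ and the source and context symbols at all other times. Given $\omega$, the message $C_\ell$ of a sensor in group $j$ is obtained from $Y_\ell(t)$ through a test channel $Q^{j,\omega}$. These channels act independently across sensors.

The symbols of $Y_\ell^n$ are conditionally independent, so
$$nR_\ell\ge I(C_\ell;Y_\ell^n|X^n,S^n)\ge\sum_tI(C_\ell;Y_\ell(t)|X^n,S^n).$$
Hence $c(\omega)=\sum_jL_jI(Q^{j,\omega})$ has mean at most $R$. By Markov's inequality,
$$\mathbb P[c(\omega)\le R+1]\ge1/(R+1).\tag{9}$$

### B. Detection Error Probability

The next lemma follows the tilting method of [13].

**Lemma 1.** *Let $P,P'$ be product measures whose factors have likelihood ratios in $[p_*,1/p_*]$, and let $E=\max_\lambda d_\lambda(P,P')$. Then $\sum\min\{P,P'\}\ge\frac12\exp(-E-4\sqrt E/p_*)$.*

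*Proof:* We may assume $E>0$. Let $P_\lambda\propto P^{1-\lambda}P'^\lambda$, and let $v(\lambda)=-\partial_\lambda^2d_\lambda$ be the variance of $\log(P'/P)$ under $P_\lambda$. In each factor, two tilted laws differ by a factor of at most $p_*^{-2}$. Thus $v(\lambda)\le p_*^{-2}v(\lambda')$ for all $\lambda,\lambda'$.

Since $d_0=d_1=0$, we have $E\ge d_{1/2}\ge\frac18\min v$. At the maximizer $\lambda^*$, the log-likelihood ratio therefore has mean zero and variance at most $8E/p_*^2$. By Chebyshev's inequality, its absolute value is at most $4\sqrt E/p_*$ with $P_{\lambda^*}$-probability at least $1/2$. Finally, $\min\{P,P'\}\ge P_{\lambda^*}\exp(-E-|\log(P'/P)|)$. ∎

### C. Final Step of Converse

Let $A_k$ denote the right side of (5). If $c(\omega)\le R+1$, then (4) gives
$$d_{i,\lambda}(Q^{0,\omega})\le\xi:=\frac{k(R+1)}{Lp_*}.$$
By (1), this divergence is at most $(1+\xi)h_{i,\lambda}(Q^{0,\omega})$. Consequently,
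$$\min_i\max_\lambda\sum_jL_jd_{i,\lambda}(Q^{j,\omega})\le\bar E:=(1+\xi)(R+1)A_k.$$
Reveal $\omega$ to the CEO, and apply Lemma 1 to the minimizing pair. Together with (9), this gives, for every $n$,
$$P^{(n)}_{e,k}(L,R)\ge\frac{\pi_{\min}}{2(R+1)}\exp\big(-\bar E-4\sqrt{\bar E}/p_*\big).$$
Letting $L\to\infty$ and then $R\to\infty$ proves $\alpha_k\le A_k$. For unrestricted codes, the same argument applies with $\bar E=(R+1)\sup_kA_k$. This completes the proof of Theorem 1.

## V. Number of Groups

We begin with two observations.

*Reduction.* Fix test channels, a set $\mathcal P'\subset\mathcal P$, and parameters $\lambda_i$. Minimizing $\sum_jw_jI(Q^j)$ over $w\ge0$, subject to $\sum_jw_jd_{i,\lambda_i}(Q^j)\ge1$ for $i\in\mathcal P'$, is a linear program. If it is feasible, it has an optimal solution with at most $|\mathcal P'|$ nonzero weights, as in [2], [3]. Taking $\mathcal P'=\mathcal P$, and $w_0=0$ in (5), proves Theorem 2(a).

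*Merging.* Suppose that a test channel picks one of several channels at random and includes its choice in the output. Then $I$ and $h_{i,\lambda}$ are both averaged. Group $0$ in (5) may therefore hold any finite weighted collection of test channels.

### A. Fewer Than $k^*$ Groups

The idea is to give each pair its own scale of cost, so that no group can serve two pairs efficiently.

**Lemma 2.** *Let $\mathcal P'\subset\mathcal P$ have $k\ge1$ elements. Let $c_i>0$, $i\in\mathcal P'$, differ pairwise by a factor of at least $G>1$. Suppose that $\Lambda>0$ and $K\ge\max_i4/c_i$ satisfy, for all $i\in\mathcal P'$, $\lambda$ and $Q$:*

*(i) $d_{i,\lambda}(Q)\le2\Lambda c_i$;*

*(ii) $d_{i,\lambda}(Q)\le KI(Q)$ whenever $I(Q)\le c_i/4$.*

*Then $\alpha_k\le\max\{K,8\Lambda/G\}$.*

*Proof:* The $k$ intervals $(c_i/4,Gc_i/4]$ are disjoint. One of them therefore contains none of the $k-1$ numbers $I(Q^1),\dots,I(Q^{k-1})$. Fix the corresponding $i$.

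For $j\ge1$, either (ii) applies to $Q^j$, or $d_{i,\lambda}(Q^j)\le2\Lambda c_i\le(8\Lambda/G)I(Q^j)$. For $j=0$, either (ii) applies, or $h_{i,\lambda}(Q^0)\le1\le KI(Q^0)$. Substituting in (5) proves the claim. ∎

*Proof of Theorem 2(b):* It suffices to treat $k=k^*-1\ge1$. Fix $G>1$.

**Step 1: Separated scales.** If $|\mathcal S|\ge2$, call all hypotheses *active*. If $|\mathcal S|=1$, call all but one active, and denote the exception by $\circ$. Let $\mathcal P'$ consist of the pairs in $\mathcal P$ with both members active, so that $|\mathcal P'|=k$.

Number the active hypotheses $1,\dots,M$, and put $v_\theta=\exp(g^r-g^{M+1})$ for the $r$-th one. For $i=(\theta,\theta')\in\mathcal P'$, let
$$\psi_i=v_\theta\log(1+v_{\theta'}/v_\theta)+v_{\theta'}\log(1+v_\theta/v_{\theta'}).$$
If the members of $i$ have numbers $r<r'$, then $\psi_i\sim g^{r'}\exp(g^r-g^{M+1})$ as $g\to\infty$. We can thus fix $g$ so that the $\psi_i$ differ pairwise by a factor of at least $G$, and $\sum_\theta v_\theta\le1/4$.

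**Step 2: A noiseless channel.** We define an auxiliary prior $\bar\pi$ and channel $V$, in which zeros are allowed. Each active $\theta$ has a main letter $y_\theta$, a shadow letter $z_\theta$, and a *cover* $\kappa(\theta)$. The cover is another hypothesis that also produces $z_\theta$.

- If $|\mathcal S|\ge2$, order the contexts cyclically, fix $x^\circ\in\mathcal X$, and let $\kappa(x,s)=(x^\circ,s+1)$. All main and shadow letters are distinct. Put $V_\theta(z_\theta)=\eta\in(0,1/4)$ and $V_{\kappa(\theta)}(z_\theta)=v_\theta$, and place the remaining mass of $V_\theta$ on $y_\theta$. Let $\bar\pi$ be uniform.
- If $|\mathcal S|=1$, let $\kappa(\theta)=\circ$, and let $V_\theta$ be the point mass at a letter $y_\theta=z_\theta$, distinct for each active $\theta$. Put $V_\circ(z_\theta)=v_\theta$, and place the remaining mass of $V_\circ$ on a new letter. Let $\bar\pi$ be the point mass at $\circ$.

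In both cases $V_\theta(y_\theta)\ge1/2$. The members of a pair $i=(\theta,\theta')\in\mathcal P'$ have disjoint supports and a common cover $\kappa$. Define
$$I_V(Q)=\sum_{\theta''}\bar\pi_{\theta''}I(V_{\theta''},Q),\qquad c_i=\bar\pi_\kappa\psi_i.$$
The $c_i$ also differ pairwise by a factor of at least $G$.

Let $Q^{(i)}$ output $0$ on the support of $V_\theta$ and $1$ on the support of $V_{\theta'}$. On all other letters, let it output $1$ with probability $v_{\theta'}/(v_\theta+v_{\theta'})$. We claim that $\eta$ can be fixed so that
$$I_V(Q^{(i)})<2c_i\quad\text{for all }i\in\mathcal P'.\tag{10}$$
If $|\mathcal S|=1$, direct calculation gives $I(V_\kappa,Q^{(i)})=\psi_i$. If $|\mathcal S|\ge2$, the same value is obtained as $\eta\to0$. In that limit, the rows of $Q^{(i)}$ are constant on the support of every hypothesis other than $\kappa$, so the other terms of $I_V$ vanish. This proves (10).

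Next we claim that there is a constant $K_0$ such that, for all $i\in\mathcal P'$, $\lambda$ and $Q$,
$$I_V(Q)\le c_i/2\quad\Longrightarrow\quad d_\lambda(V_\theta Q,V_{\theta'}Q)\le K_0I_V(Q).\tag{11}$$
Let $Z$ take the values $z_\theta,z_{\theta'}$ with probabilities proportional to $v_\theta,v_{\theta'}$, and let $U$ be its image under $Q$. Then
$$I(V_\kappa,Q)\ge(v_\theta+v_{\theta'})I(Z;U),\qquad\psi_i=(v_\theta+v_{\theta'})H(Z).$$
The assumption in (11) thus gives $H(Z|U)\ge H(Z)/2$. By Fano's inequality, $\sum\min\{Q_{z_\theta},Q_{z_{\theta'}}\}$ is bounded below by a positive constant. We also have $V_\theta Q\ge V_\theta(z_\theta)Q_{z_\theta}$, and likewise for $\theta'$. Hence (1) bounds $d_\lambda(V_\theta Q,V_{\theta'}Q)$ by a constant independent of $Q$ and $\lambda$.

Now consider the chain of laws
$$V_\theta Q,\quad Q_{z_\theta},\quad V_\kappa Q,\quad Q_{z_{\theta'}},\quad V_{\theta'}Q.$$
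Consecutive laws either coincide, or have a relative entropy that appears in $I_V(Q)$ with a fixed positive coefficient. By (2) and the triangle inequality for $\mathrm{He}$, the divergence $h_\lambda$ between the two ends is at most a constant times $I_V(Q)$. The bound $d_\lambda\le(1+d_\lambda)h_\lambda$ now gives (11).

**Step 3: The model.** Let $\Lambda$ be large. Add a letter $*_i$ for each $i\in\mathcal P'$. Let the channel $F$ send each of the two main letters of $i$ to $*_i$ with probability $e^{-\Lambda c_i}$, and otherwise leave its input unchanged.

- If $|\mathcal S|\ge2$, put $W_\theta=V_\theta F$ and $\pi=\bar\pi$.
- If $|\mathcal S|=1$, add another letter $\sharp$, and let $\gamma=\exp(-\Lambda\max_ic_i)$. Put $W_\circ=V_\circ F$. For active $\theta$, let $W_\theta$ produce $\sharp$ with probability $\gamma$, and follow $V_\theta F$ otherwise. The active hypotheses share a total prior mass $\gamma/\Lambda$ equally.

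Finally, replace the observation by a uniform letter with a small probability $\zeta>0$. The result is a model, and its observation alphabet depends only on $|\mathcal X|$ and $|\mathcal S|$.

**Step 4: Upper bound on $\alpha_k$.** Given $Q$, let $Q'$ be the composition of $F$, the uniform noise, and $Q$. For large $\Lambda$ and $i\in\mathcal P'$, data processing gives
$$I(Q)\ge\tfrac12I_V(Q'),\qquad d_{i,\lambda}(Q)\le d_\lambda(V_\theta Q',V_{\theta'}Q')\le\Lambda c_i+\log2.$$
The last inequality holds because $V_\theta F$ and $V_{\theta'}F$ both give $*_i$ a mass of at least $e^{-\Lambda c_i}/2$. By (11), Lemma 2 applies with $K=\max\{2K_0,\max_i4/c_i\}$. This constant does not depend on $\Lambda$ or $\zeta$. Hence $\alpha_k\le8\Lambda/G$ for large $\Lambda$.

**Step 5: Lower bound on $\alpha$.** First take $\zeta=0$. Extend $Q^{(i)}$ so that it outputs $0$ on the support of $W_\theta$, outputs $1$ on the rest of the support of $W_{\theta'}$, and uses the same random bit as before elsewhere. The two supports meet only in $*_i$ and, if present, $\sharp$. For large $\Lambda$, this fact and (10) give
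$$d_{i,1/2}(Q^{(i)})\ge\tfrac12(\Lambda c_i-\log2)\ge\Lambda c_i/3,\qquad I(Q^{(i)})\le2c_i,$$
where we used that $(\pi,W)\to(\bar\pi,V)$ as $\Lambda\to\infty$. Give $Q^{(i)}$ the weight $1/c_i$.

If $|\mathcal S|=1$, also use the indicator of $\sharp$ as a test channel, with weight $\Lambda/\gamma$. It costs at most $\log2$, and contributes at least $\Lambda/2$ at $\lambda=1/2$ to each pair containing $\circ$.

The ratio in (6) is then at least $\Lambda/(9k)$. By continuity, $\alpha\ge\Lambda/(10k)$ for small $\zeta>0$. Thus $\alpha/\alpha_k\ge G/(80k)$, and $G$ was arbitrary. ∎

### B. Saving Groups Without Context

Let $|\mathcal S|=1$ and $m=|\mathcal X|$. The CEO must now distinguish every hypothesis from every other one, including any cover. We show that this lets group $0$ serve all pairs containing a suitable letter.

For $A\subset\mathcal Y$, let the binary channel $Q^A$ output $1$ with probability $3/4$ on $A$ and $1/4$ elsewhere. Bounding relative entropy by $\chi^2$ divergence, and using (2), gives
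$$I(Q^A)\le\tfrac43\sum_x\pi_xW_x(A)W_x(A^c),\qquad h_{(x,x'),1/2}(Q^A)\ge\tfrac18\big(W_x(A)-W_{x'}(A)\big)^2.\tag{12}$$

Fix weights, test channels and parameters in (6), scaled so that $\sum_jw_jd_{ij}\ge1$ for every $i$, where $d_{ij}=d_{i,\lambda_i}(Q^j)$. Their cost $c$ can be taken arbitrarily close to $1/\alpha$. Define
$$a_x(y)=\sum_jw_jD(Q^j_y\|W_xQ^j),\qquad I_x=\sum_yW_x(y)a_x(y),$$
so that $c=\sum_x\pi_xI_x$. By (3),
$$\max\{a_x(y),a_{x'}(y)\}\ge1\quad\text{for all }y\text{ and }x\ne x'.\tag{13}$$

Let $\Delta=\log(8m)$ and $\sigma_i=\sum_{j:d_{ij}\ge\Delta}w_jd_{ij}$. Call the pair $i$ *far* if $\sigma_i\ge1/2$, and *near* otherwise. By (1), every near pair satisfies
$$\sum_j2(1+\Delta)w_jh_{i,\lambda_i}(Q^j)\ge1.\tag{14}$$

**Lemma 3.** *For every $x$ there is a set $A_x$ such that $21\,I(Q^{A_x})\le224\max\{c,I_x\}$, and $21\,h_{i,1/2}(Q^{A_x})\ge1$ for every far pair $i$ containing $x$.*

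*Proof:* Let $i$ be a far pair with members $x,x'$. By (1), each $Q^j$ has an output set $T_j$ with
$$W_xQ^j(T_j)+W_{x'}Q^j(T_j^c)\le e^{-d_{ij}}.$$
Define
$$f(y)=\frac1{\sigma_i}\sum_{j:d_{ij}\ge\Delta}w_jd_{ij}Q^j_y(T_j)\in[0,1],\qquad B_{x'}=\{y:f(y)\ge1/2\}.$$
The mean of $f$ under $W_x$ and the mean of $1-f$ under $W_{x'}$ are at most $1/(8m)$. Markov's inequality gives $W_x(B_{x'})\le1/(4m)$ and $W_{x'}(B_{x'})\ge7/8$.

If $d_{ij}\ge\Delta$, then $d_{ij}\ge4\log2$, and data processing gives
$$D(Q_y^j\|W_xQ^j)\ge d_{ij}Q^j_y(T_j)-\log2\ge d_{ij}\big(Q^j_y(T_j)-\tfrac14\big).$$
Hence $a_x\ge\sigma_i(f-1/4)\ge1/8$ on $B_{x'}$. We distinguish two cases.

- If $I_x\ge1/32$, let $A_x$ be the union of the $B_{x'}$ over all $x'$ far from $x$. Then $W_x(A_x)\le1/4$, and the sum in (12) is at most $1/4\le8I_x$.
- If $I_x<1/32$, let $A_x=\{a_x\ge1/8\}$, which contains every $B_{x'}$. Then $W_x(A_x)\le8I_x<1/4$. By (13), $W_{x''}(A_x^c)\le I_{x''}$ for all $x''\ne x$. The sum in (12) is therefore at most $8c$.

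In both cases $W_{x'}(A_x)-W_x(A_x)\ge5/8$ for every $x'$ far from $x$. Both claims follow from (12), since $25/512>1/21$. ∎

*Proof of Theorem 2(c):* Choose $x$ with $I_x\le c$. Merge into group $0$ the channels $Q^j$ with weights $2(1+\Delta)w_j$, and $Q^{A_x}$ with weight $21$. By (14) and Lemma 3, every pair containing $x$ receives at least $1$ in (5).

By reduction, the other $\binom{m-1}{2}$ pairs can be served by that many further groups at cost at most $c$. The total cost is at most $(227+2\Delta)c\le(232+2\log m)c$. ∎

*Proof of Theorem 3(a):* Use only group $0$, with the channels in (14) and all the $Q^{A_x}$, each of the latter with weight $21$. Every pair receives at least $1$. Since $m\le1/\pi_{\min}$, the cost is at most
$$2(1+\Delta)c+224\sum_x(c+I_x)\le4mc+448c/\pi_{\min}\le452c/\pi_{\min}.$$

For the second claim, let $b=m-2\ge2$, $\mathcal X=\{+,-\}\cup[1:b]$ and $\mathcal Y=[1:b]\times\{+,-\}$. If $X$ is a sign, then $Y$ shows that sign and a uniform index. If $X$ is an index, then $Y$ shows that index and a uniform sign. By (2), convexity of $\mathrm{He}^2$ and the triangle inequality,
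$$h_{(+,-),\lambda}(Q)\le\frac1b\sum_{r=1}^b\mathrm{He}^2(Q_{r,+},Q_{r,-})\le\frac4b\sum_{r=1}^bI(W_r,Q)\le8I(Q).$$
By data processing, this bound persists when uniform noise is added to make $W$ positive. Hence $\alpha_1\le8$.

Now use $Q^A$ with weight $32$ for each $A=\{r\}\times\{+,-\}$. Without noise, (12) shows that these channels cost less than $86/m$ in total and give at least $1$ to every pair except $(+,-)$. Add the channel that reveals the sign, with weight $1/m$. It costs less than $1/m$, and its divergence for $(+,-)$ tends to infinity as the noise vanishes. Thus $\alpha\ge m/90$ for small noise. ∎

## VI. Example

Let $X$ be a uniform bit without context, observed through a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Put $\rho=1-2\delta$ and
$$\phi(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{q\ge1}\frac{z^{2q}}{2q(2q-1)}.$$
The next result exhibits a threshold of the kind found in [8], here for optimal codes.

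**Proposition 2.** *For this model,*
$$\alpha_1=\frac{\rho^2}{1-\rho^2},\qquad\alpha=\sup_{0<z\le1}\frac{-\frac12\log(1-\rho^2z^2)}{\phi(z)-\phi(\rho z)}.\tag{15}$$
*Moreover, $\alpha_1=\alpha$ if and only if $\rho^2\le1/2$.*

*Proof:* A test channel is described by the mean-zero variable $Z=\mathbb P[Y=0|U]-\mathbb P[Y=1|U]$. In terms of $Z$,
$$I(Q)=\mathbb E[\phi(Z)-\phi(\rho Z)],\qquad e^{-d_\lambda}=\mathbb E[(1+\rho Z)^{1-\lambda}(1-\rho Z)^\lambda].$$

*The value of $\alpha_1$.* We use a reverse form of Young's inequality: for $a,b>0$,
$$(1-\lambda)a+\lambda b-a^{1-\lambda}b^\lambda\le\tfrac18(b-a)\log(b/a).$$
To verify it for $a<b$, choose $\mu$ with $(1-\mu)a+\mu b=a^{1-\lambda}b^\lambda$. The left side is $(\lambda-\mu)(b-a)$, and Hoeffding's lemma gives $(\lambda-\mu)\log(b/a)\le\frac18\log^2(b/a)$. Taking $a,b=1\pm\rho Z$ yields
$$h_\lambda\le\mathbb E\sum_{q\ge1}\frac{(\rho Z)^{2q}}{2(2q-1)}\le\frac{\rho^2}{1-\rho^2}I(Q).$$
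The last step holds term by term, because $q\rho^{2q-2}\le1+\rho^2+\dots+\rho^{2q-2}$. The constant is approached by $Z=\pm z$ and $\lambda=1/2$ as $z\to0$.

*The value of $\alpha$.* We claim that
$$d_\lambda\le\mathbb E\big[-\tfrac12\log(1-\rho^2Z^2)\big].\tag{16}$$
Equality holds for $Z=\pm z$ and $\lambda=1/2$, so (16) and (6) give the formula for $\alpha$.

The left side of (16) is convex in the law of $Z$, and the right side is linear. Every finitely supported mean-zero law is a mixture of mean-zero laws with at most two atoms. We may therefore assume that $U$ is binary and that its two conditional laws differ.

Write their Bernoulli parameters as $p_\pm=\varsigma(u\pm\tau)$, where $\varsigma(t)=1/(1+e^{-t})$ and $\tau>0$. Define
$$\Phi(r)=\tfrac12\big[D(r\|p_+)+D(r\|p_-)\big],\qquad r(t)=\tfrac12\big[\varsigma(u+t)+\varsigma(u-t)\big].$$
The function $\Phi$ is convex and is minimized at $r(0)$. The right side of (16) equals $\Phi(r(\tau))$.

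Let $r^*=\tau^{-1}\int_0^\tau r(t)\,dt$. Integrating $\varsigma$ shows that $D(r^*\|p_+)=D(r^*\|p_-)$, so $d_\lambda\le\Phi(r^*)$ by (3). Since $\varsigma'$ is even and unimodal, $r(t)$ is monotone for $t\ge0$. Hence $r^*$ lies between $r(0)$ and $r(\tau)$, and $\Phi(r^*)\le\Phi(r(\tau))$. This proves (16).

*The threshold.* In the quotient in (15), the coefficients of $z^{2q}$ in the numerator and the denominator have ratio $(2q-1)/(\rho^{-2q}-1)$. For $q=1$, this is $\alpha_1$. If $\rho^{-2}\ge2$, no other ratio is larger, because $2q-1\le2^q-1$. If $\rho^{-2}<2$, the ratio for $q=2$ is larger, so a small $z$ gives $\alpha>\alpha_1$. ∎

Identical encoders are thus suboptimal exactly when $\delta<(2-\sqrt2)/4\approx0.146$. At $\delta=0.01$, we have $\alpha_1\approx24.25$, while $z=1$ gives $\alpha\ge28.8$. As $\delta\to0$, we have $\alpha_1\sim1/(4\delta)$, while the value at $z=1$ is asymptotic to $1/(2\delta)$. This shows that the constant $2$ in Theorem 3(b) is sharp.

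## VII. Conclusion

For strictly positive models, we characterized the CEO exponent with any given number of distinct encoders, and found how many encoders keep the loss bounded. With context, that number is $\binom{|\mathcal X|}{2}|\mathcal S|+1$, which is also the worst-case number needed for exact optimality. Without context, it is $\binom{|\mathcal X|-1}{2}+1$.

Two questions without context remain open. For $|\mathcal X|\ge3$, our results only place the worst-case number needed for exact optimality between $\binom{|\mathcal X|-1}{2}+1$ and $\binom{|\mathcal X|}{2}+1$. For $|\mathcal X|=2$, we do not know whether the additive term in Theorem 3(b) can be removed.

## Appendix: Proof of Theorem 3(b)

Let $\mathcal X=\{0,1\}$. For $A\subset\mathcal Y$, put $e_0=W_0(A)$ and $e_1=W_1(A^c)$. Let $\sigma$ be the minimum over $A$ of $\sqrt{\pi_0e_0}+\sqrt{\pi_1e_1}$, which is positive. For $\lambda\in(0,1)$, apply (3) to each row of $Q$, and then the Cauchy–Schwarz inequality:
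$$I(Q)\ge d_\lambda\sum_y\min\Big\{\frac{\pi_0W_0(y)}{1-\lambda},\frac{\pi_1W_1(y)}\lambda\Big\}=d_\lambda\min_A\Big[\frac{\pi_0e_0}{1-\lambda}+\frac{\pi_1e_1}\lambda\Big]\ge\sigma^2d_\lambda.$$
Thus $\sqrt\alpha\le1/\sigma$, and we may assume $\sigma<\sqrt{\pi_{\min}}$. Fix a minimizing set $A$. It satisfies $\sqrt{e_0}+\sqrt{e_1}\le\sigma/\sqrt{\pi_{\min}}<1$.

For $r>0$ with $r\ne1$, let $f$ equal $r$ on $A$ and $1$ elsewhere, and write $W_xf$ for its mean under $W_x$. Consider the binary test channel with $Q_y(1)=\epsilon f(y)$. As $\epsilon\to0$,
$$I(W_x,Q)=\epsilon\min_{\mu>0}W_x\big[f\log(f/\mu)-f+\mu\big]+O(\epsilon^2).$$
Take $\mu=1$ for $x=0$ and $\mu=r$ for $x=1$. With $a=r\log r-r+1$ and $b=r-1-\log r$, this gives
$$I(Q)\le\epsilon(\pi_0e_0a+\pi_1e_1b)+O(\epsilon^2).$$

Minkowski's inequality gives $|\sqrt{W_0f}-1|\le\sqrt{e_0}\,|\sqrt r-1|$ and $|\sqrt{W_1f}-\sqrt r|\le\sqrt{e_1}\,|\sqrt r-1|$. Hence
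$$2h_{1/2}\ge\epsilon\big(\sqrt{W_0f}-\sqrt{W_1f}\big)^2\ge\epsilon(\sqrt r-1)^2\big(1-\sigma/\sqrt{\pi_{\min}}\big)^2.$$
The identity
$$(\sqrt r-1)^2(a+b)-ab=(r-1-\sqrt r\log r)^2$$
shows that $(\sqrt r-1)^2\ge ab/(a+b)$. Letting $\epsilon\to0$ in (5), we obtain
$$2\alpha_1\ge\frac{(1-\sigma/\sqrt{\pi_{\min}})^2}{\pi_0e_0(1+a/b)+\pi_1e_1(1+b/a)}.$$
The ratio $a/b$ tends to $0$, $1$ and $\infty$ as $r$ tends to $0$, $1$ and $\infty$, respectively. The infimum of the denominator over $r$ is therefore $\sigma^2$. It follows that
$$\sqrt{2\alpha_1}\ge\frac1\sigma-\frac1{\sqrt{\pi_{\min}}}\ge\sqrt\alpha-\frac1{\sqrt{\pi_{\min}}}.\qquad∎$$
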